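\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\st}{\mathsf{st}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{A uniform rate of convergence for\\ Young diagram shaped random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study matrices with independent centred entries of unit variance in the boxes of an arbitrary Young diagram, and zeros elsewhere. Let $n$ be the maximal rank allowed by the diagram. If the fourth moments are bounded, the empirical distribution of the $n$ largest squared singular values is, with high probability, within Kolmogorov distance $O(\log n/n)$ of a deterministic law attached to the diagram. The constant does not depend on the diagram, and no bound valid for all diagrams has a smaller order. The estimate is a case of a non-asymptotic inequality that requires only second moments and implies the known limit theorems for dilations of a fixed diagram. For i.i.d.\ entries with four moments, we deduce a rate of convergence of triangular matrices to the Dykema--Haagerup law, and the asymptotics of the $k$-th smallest singular value of staircase-shaped matrices for $\log n\ll k\ll n$.
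\end{abstract}

\section{Introduction}

Fill the boxes of a Young diagram $\lambda$ with independent random variables, and complete the array to a rectangle with zeros. The result is a \emph{$\lambda$-shaped random matrix} $X$. When $\lambda$ is a rectangle, $XX^*$ is a sample covariance matrix. When $\lambda$ is a staircase, $X$ is a triangular matrix of the kind studied by Dykema and Haagerup~\cite{DH}.

Cunden, Ligab\`o and Monni~\cite{CLM} proved that, along the dilations of a fixed staircase, the spectral distribution of $XX^*$ converges almost surely to a law whose moments are generalised Catalan numbers. Their theorem was extended to dilations of self-conjugate diagrams by Bisi and Cunden~\cite{BC}, and to dilations of any fixed diagram by Bisi, Cunden, Hartarsky and Wagner~\cite{BCHW}. These limit theorems assert weak convergence, without a rate.

Our main result (Theorem~\ref{thm:main}) is an inequality for a single matrix of arbitrary shape. It bounds the Kolmogorov distance between the empirical distribution and its deterministic counterpart in terms of the maximal rank $n$ and a truncated fourth moment, with an absolute constant. Under a finite variance assumption it gives back the convergence in~\cite{CLM,BC,BCHW} (Corollary~\ref{cor:rates}). With bounded fourth moments it gives the rate $\log n/n$, which is the best possible uniformly in the shape. The bound holds on the whole real line, so it also controls eigenvalues that are smaller than any power of $1/n$ (Corollary~\ref{cor:small}).

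\section{Young diagrams and their staircase size}

Let $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ be a nonempty partition, with $\ell$ nonzero parts and weight $|\lambda|$. We identify it with the set of boxes $\{(i,j)\colon 1\le j\le\lambda_i\}$. The dilation $N\lambda$ has an $N\times N$ block in place of each box. We write $\st_r=(r,r-1,\dots,1)$.

The \emph{staircase size} of $\lambda$, in the terminology of~\cite{BCHW}, is
\[
n=n(\lambda):=\max\{r\colon \st_r\subset\lambda\}=\min_{i\ge1}(\lambda_i+i-1).
\]
Thus $n(N\lambda)=Nn(\lambda)$. The first $i-1$ rows and the first $\lambda_i$ columns cover $\lambda$, so a matrix supported on $\lambda$ has rank at most $n$.

We shall read the rows from the shortest to the longest. Set
\[
m_k:=\lambda_{\ell+1-k},\qquad a_k:=m_k-k,\qquad k=1,\dots,\ell.
\]
The minimum defining $n$ is attained at some $i\le n+1$, so $\lambda_{n+1}\le n$. In the new notation,
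\be\label{eq:shape}
\max\{0,-a_1,\dots,-a_\ell\}=\ell-n,\qquad m_k\le n\quad\text{for }k\le \ell-n .
\ee
We call the rows with $k\le\ell-n$ \emph{short}, and the other $n$ rows \emph{long}. For example, $\lambda=(6,4,1,1,1)$ has $\ell=5$, $n=3$ and $(a_k)=(0,-1,-2,0,1)$.

\section{$\lambda$-shaped random matrices}

Let $X_{ij}$, $(i,j)\in\lambda$, be independent real or complex random variables with
\be\label{eq:entries}
\E X_{ij}=0,\qquad \E|X_{ij}|^2=1 .
\ee
They need not be identically distributed. Let $X$ be the $\ell\times\lambda_1$ matrix with these entries on $\lambda$ and zeros outside. Denote by $x_1\le\dots\le x_n$ the $n$ largest eigenvalues of $XX^*/n$ (the others vanish), and put
\[
F_X(x):=\frac1n\#\{j\le n\colon x_j\le x\}.
\]
The \emph{Kolmogorov distance} is $\|F-G\|_\infty=\sup_x|F(x)-G(x)|$. We first review three families of shapes.

\subsection{Full matrices}
For rectangles the limit is the Marchenko--Pastur law~\cite{MP}. G\"otze and Tikhomirov~\cite{GT} bounded the Kolmogorov distance by $n^{-1}(\log n)^{O(1)}$ for entries with subexponential tails. For square matrices, with entries that have four moments and are bounded by $O(n^{1/4})$, Kafetzopoulos and Maltsev~\cite{KM} obtained an error of order $\log n/n$ at each given point $x$. The maximal error in the complex Gaussian case is studied by Lu and Yue~\cite{LY}, following the work of Claeys, Fahs, Lambert and Webb~\cite{CFLW} on the GUE.

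\subsection{Triangular matrices}
For $\lambda=\st_n$ the limit is the Dykema--Haagerup distribution $F_{\rm DH}$ on $[0,e]$, see~\cite{DH,Cheliotis,LP}. Integrating the density in~\cite[Theorem 8.9]{DH} gives
\be\label{eq:DH}
F_{\rm DH}\big(e^{g(\beta)}\big)=1-\frac\beta\pi+\frac{\sin^2\beta}{\pi\beta},\qquad
g(\beta):=\log\frac{\sin\beta}{\beta}+\beta\cot\beta,\qquad 0<\beta<\pi .
\ee
The derivative of $y\mapsto F_{\rm DH}(e^y)$ at $g(\beta)$ is $\sin^2\beta/(\pi\beta)\le1$. Moreover $F_{\rm DH}(x)\sim1/|\log x|$ as $x\searrow0$. A polynomial rate in Kolmogorov distance is therefore a statement about extremely small eigenvalues.

\subsection{Dilations}
For i.i.d.\ entries and the shapes $N\st_r$, the theorem of~\cite{CLM} says that $F_X(x)\to F_{\langle r\rangle}(rx)$ almost surely as $N\to\infty$, where
\be\label{eq:moments}
\int x^k\,dF_{\langle r\rangle}(x)=\frac1{k+1}\binom{(r+1)k}{k}.
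\ee
This law has support $[0,(r+1)^{r+1}/r^r]$, and its density diverges like $x^{-r/(r+1)}$ at the origin. Such singularities were classified by Kr\"uger and Renfrew~\cite{KR}. Local laws for matrices with a variance profile were proved by Alt, Erd\H os and Kr\"uger~\cite{AEK}. At the hard edge they need an indecomposability condition, which staircases with $r\ge2$ do not satisfy.

For a general diagram we use the following description of the limit.

\begin{prop}\label{prop:law}
There is a unique probability distribution $F_\lambda$ on $[0,\infty)$ with the following property. If $\mu_\lambda$ is the measure on $[0,\infty)$ with $\mu_\lambda([0,x])=\ell-n+nF_\lambda(x/n)$, then
\be\label{eq:zeta}
\zeta(s):=s+\int\frac{s}{s+x}\,d\mu_\lambda(x)\qquad\text{satisfies}\qquad
s=\zeta\prod_{k=1}^{\ell}\frac{\zeta+a_k}{\zeta+a_k+1}
\ee
for $s\in\C\setminus(-\infty,0]$. This distribution has compact support and no atoms. Moreover $F_{N\lambda}=F_\lambda$ and $F_{\st_r}(x)=F_{\langle r\rangle}(rx)$.
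\end{prop}

The law itself is not new. By Corollary~\ref{cor:rates} it is the limit found in~\cite{BCHW}, where a scalar equation for its moment generating function is also derived. We include a proof of Proposition~\ref{prop:law} because its intermediate steps are needed below.

\section{Random matrices of arbitrary shape}

Although $F_\lambda$ arises as a limit along dilations, it already describes the undilated matrix.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that the following holds. Let $\lambda$ be any nonempty partition, $n=n(\lambda)$, and let $X$ be a $\lambda$-shaped matrix with independent entries satisfying~\eqref{eq:entries}. Set
\be\label{eq:kappa}
\kappa:=\max\Big\{1,\ \max_{(i,j)\in\lambda}\E\Big[|X_{ij}|^2\min\big(|X_{ij}|^2,\sqrt{|\lambda|}\big)\Big]\Big\}.
\ee
Then, for every $t\ge0$,
\be\label{eq:main}
\Prob\left(\|F_X-F_\lambda\|_\infty>\frac Cn\Big(\kappa\log\Big(2+\frac n\kappa\Big)+t\Big)\right)\le e^{-t}.
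\ee
\end{thm}

Since $F_\lambda$ is continuous, the distance is always at least $1/(2n)$. Hence, if $\E|X_{ij}|^4\le M_4$, then for every diagram
\[
\frac1{2n}\le\E\|F_X-F_\lambda\|_\infty\le C'M_4\,\frac{\log(2+n)}{n},
\]
with $C'$ absolute. The numbers of rows and columns may be arbitrarily large compared with $n$.

\begin{cor}\label{cor:rates}
Let the entries be i.i.d., with a fixed law satisfying~\eqref{eq:entries}. Let $X_N$ have shape $\lambda^{(N)}$, where $n_N:=n(\lambda^{(N)})\ge N$. Then, almost surely,
\[
\|F_{X_N}-F_{\lambda^{(N)}}\|_\infty=
\begin{cases}
O(n_N^{-1}\log n_N)&\text{if }\E|X_{11}|^4<\infty,\\
O(n_N^{1-p/2}\log n_N)&\text{if }\E|X_{11}|^p<\infty,\ 2<p<4,\text{ and }|\lambda^{(N)}|=O(n_N^2),\\
o(1)&\text{if }|\lambda^{(N)}|=O(n_N^2).
\end{cases}
\]
This applies in particular to $\lambda^{(N)}=N\lambda$, for which $F_{\lambda^{(N)}}=F_\lambda$.
\end{cor}

The third case, with $\lambda^{(N)}=N\st_r$, is the main theorem of~\cite{CLM}.

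\begin{rem}
The order $\log n/n$ cannot be lowered uniformly in $\lambda$. Take an $n\times M$ rectangle with standard complex Gaussian entries. As $M\to\infty$, the matrix $(XX^*-M)/\sqrt{nM}$ converges in law to a GUE matrix. Under the same affine map, the Marchenko--Pastur law converges uniformly to the semicircle law. By~\cite[Theorem 1.3]{CFLW}, the Kolmogorov distance for the GUE is asymptotic in probability to $\log n/(\pi n)$. The same is therefore true of $\|F_X-F_\lambda\|_\infty$ if $M=M_n$ grows fast enough. We do not claim a logarithmic lower bound for every shape.
\end{rem}

\begin{rem}
The dependence on $\kappa$ is sharp up to the logarithm. Let $\lambda$ be the $n\times n$ square, and let $k\le n/100$ be large. Take $X=X'+X''$ with independent symmetric entries: those of $X'$ have modulus $\sqrt{1-100k/n}$, while those of $X''$ have modulus $10\sqrt n$ with probability $k/n^2$ and vanish otherwise. Then $\kappa=O(k)$. With probability at least $1/2$, we have $\|X'\|\le3\sqrt n$, and $X''$ has at least $k/2$ nonzero entries that are alone in their row and column. At least $k/2$ of the $x_j$ are then no smaller than $49$. Since $F_\lambda(4)=1$, the distance is at least $k/(2n)$.
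\end{rem}

For staircases the distribution function can be written down. A similar trigonometric parametrisation is known for the Fuss--Catalan laws~\cite{HM}.

\begin{prop}\label{prop:stair}
For every $0<x<(r+1)^{r+1}/r^r$ there is $0<\alpha<\pi/(r+1)$ such that
\be\label{eq:param}
x=\frac{\sin^{r+1}((r+1)\alpha)}{\sin\alpha\,\sin^r(r\alpha)},\qquad
F_{\langle r\rangle}(x)=1-\frac{(r+1)\alpha}{\pi}+\frac{\sin((r+1)\alpha)\sin(r\alpha)}{\pi r\sin\alpha}.
\ee
Moreover $\|F_{\st_r}-F_{\rm DH}\|_\infty\le C/r$, with $C$ absolute.
\end{prop}

\begin{cor}\label{cor:small}
Let the entries be i.i.d., with a fixed law satisfying~\eqref{eq:entries} and $\E|X_{11}|^4<\infty$. Let $k=k(n)$ satisfy $k/\log n\to\infty$ and $k/n\to0$. The following hold almost surely.
\begin{enumerate}
\item[(i)] If $\lambda=N\st_r$ with $r$ fixed and $N\to\infty$, then
\[
x_k\sim\frac1r\left(\frac{\pi k}{(r+1)N\sin\frac{\pi}{r+1}}\right)^{r+1}.
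\]
\item[(ii)] If $\lambda=\st_n$ and $n\to\infty$, then $\|F_X-F_{\rm DH}\|_\infty=O(\log n/n)$ and $\log x_k\sim-n/k$.
\end{enumerate}
\end{cor}

\section{Proofs}

We add the rows one at a time, shortest first, and move the spectral parameter so as to cancel the mean effect of each new row. Adding rank-one terms one by one goes back to~\cite{MP}. A moving spectral parameter is the basis of the barrier method~\cite{BSS,SV}, and of the method of characteristics for local laws (see e.g.~\cite{vSW}). What is special to Young diagrams is that each new row covers all the columns used so far. For this reason the error obeys a closed scalar recursion.

Below, $C,c>0$ and the constants in $O(\cdot)$ are absolute. Logarithms and arguments are principal. The spectral parameter $s\neq0$ always satisfies
\[
\varphi:=\arg s\in[0,\pi),\qquad\text{and we set}\quad\theta:=\pi-\varphi .
\]
Let $\mu_X$ be the counting measure of all $\ell$ eigenvalues of $XX^*$, and $\nu:=\mu_X-\mu_\lambda$.

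\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove~\eqref{eq:main} with $\kappa\ge1$ any upper bound for the fourth moments $\E|X_{ij}|^4$. Fix $L\ge\kappa\log(2+n/\kappa)$. Then $L\ge\kappa\log2$ and $L\ge\log(2+n)$. The main step is the following.

\begin{lem}\label{lem:point}
Suppose that $\E|X_{ij}|^4\le\kappa$ and $L\ge\kappa\log(2+n/\kappa)$. There is an absolute constant $K$ such that, for any fixed $s$, each of the following holds with probability at least $1-3e^{-2L}$.
\begin{enumerate}
\item[(i)] If $s>0$, then $\big|\int\frac{s}{s+x}\,d\nu(x)\big|\le CL$.
\item[(ii)] If $\theta\im\zeta(s)\ge KL$, then $\big|\int\arg(s+x)\,d\nu(x)\big|\le CL$.
\end{enumerate}
\end{lem}

We combine it with a smoothing argument of Esseen--Bai type~\cite[Appendix B]{BS}, carried out in the variable $\log x$ and at a scale that depends on the point. Let $H(y)=\nu([0,e^y])$ and $D=\sup|H|=n\|F_X-F_\lambda\|_\infty$. Consider the probability densities
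\[
k_\theta(z)=\frac{\sin\theta}{2(\pi-\theta)(\cosh z-\cos\theta)}\quad(0<\theta<\pi),\qquad k_\pi(z)=\frac1{2(\cosh z+1)} .
\]
Since $k_\theta(z)\le\theta/z^2$, each gives mass at least $3/4$ to $[-8\theta,8\theta]$. Integration by parts shows that
\be\label{eq:smooth}
\int H(\log|s|+z)\,k_\theta(z)\,dz=
\begin{cases}
\varphi^{-1}\int\arg(s+x)\,d\nu(x),&\varphi>0,\\[2pt]
\int\frac s{s+x}\,d\nu(x),&\varphi=0.
\end{cases}
\ee

Fix $y\in\R$ and a sign $\pm$. Let $s(\theta)=\exp(y\pm8\theta+i(\pi-\theta))$, and let $J_\theta$ be the closed interval with endpoints $y$ and $y\pm16\theta$. With $z=\log(x/|s|)$ we have $\im\frac s{s+x}=\frac{\sin\theta}{2(\cosh z-\cos\theta)}$. Therefore
\[
\mu_\lambda(\exp J_{2\theta})\le C\,\theta\im\zeta(s(\theta)),\qquad 0<\theta\le\pi/2 .
\]
The function $\theta\im\zeta(s(\theta))$ is continuous. It tends to $0$ with $\theta$, by dominated convergence, because $\mu_\lambda$ has no atom at $e^y$. If its value at $\pi/2$ is at least $KL$, choose $\theta\le\pi/2$ at which it equals $KL$, and apply Lemma~\ref{lem:point}(ii). Otherwise choose $\theta=\pi$, and apply Lemma~\ref{lem:point}(i). In both cases $\theta$ is deterministic and, with probability at least $1-3e^{-2L}$,
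\be\label{eq:window}
\mu_\lambda(\exp J_\theta)\le CL,\qquad \Big|\int H(y\pm8\theta+z)\,k_\theta(z)\,dz\Big|\le CL .
\ee

Choose $y_1,\dots,y_n$ with $\mu_\lambda([0,e^{y_j}])=\ell-n+j-\frac12$. With probability at least $1-6ne^{-2L}\ge1-6e^{-L}$, the bounds~\eqref{eq:window} hold for all $y_j$ and both signs. On $[0,\infty)$ the distribution functions of $\mu_X$ and $\mu_\lambda$ take values in $[\ell-n,\ell]$. By monotonicity, $\pm H(y_j)\ge D-1$ for some $j$ and some sign, and then $\pm H\ge D-1-CL$ on the corresponding interval $J_\theta$. So either $D\le1+CL$, or
\[
CL\ge\tfrac34(D-1-CL)-\tfrac14D .
\]
Thus $D\le C'L$. Taking $L=\kappa\log(2+n/\kappa)+t+3$ proves~\eqref{eq:main} in this case, even with $e^{-t}/2$ on the right.

Now let $\kappa$ be given by~\eqref{eq:kappa}, and put $M=\sqrt{|\lambda|}$, so that $\kappa\le M$. We modify a few entries without changing any mean or variance. We have $\Prob(|X_{ij}|^2>M)\le\kappa/M^2$. Using auxiliary randomness, independently for each entry, choose an event $\mathcal E_{ij}\supset\{|X_{ij}|^2>M\}$ of probability exactly $\kappa/M^2$. Set $X'_{ij}=X_{ij}$ outside $\mathcal E_{ij}$, and on $\mathcal E_{ij}$ set
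\[
X'_{ij}=\E(X_{ij}\mid\mathcal E_{ij})\pm\sqrt{\Var(X_{ij}\mid\mathcal E_{ij})},
\]
with an independent uniform sign. Then $X'$ satisfies~\eqref{eq:entries}. From $\E[|X_{ij}|^2;|X_{ij}|^2>M]\le\kappa/M$ we get $\E(|X_{ij}|^2\mid\mathcal E_{ij})\le2M$. Hence $|X'_{ij}|^2\le4M$ on $\mathcal E_{ij}$, and $\E|X'_{ij}|^4\le17\kappa$.

The number of events $\mathcal E_{ij}$ that occur is binomial with mean $\kappa$. It exceeds $2\kappa+t+1$ with probability at most $e^{-t-1}$. Finally $n\|F_X-F_{X'}\|_\infty\le\operatorname{rank}(X-X')$, by the rank inequality~\cite[Theorem A.44]{BS}. The first part, applied to $X'$, completes the proof.
\end{proof}

Lemma~\ref{lem:point} rests on two further lemmas. The first describes the path of the spectral parameter.

\begin{lem}\label{lem:path}
Let $\zeta=\zeta(s)$, $u_k=\zeta+a_k$, $s_0=\zeta$ and $s_k=s_{k-1}u_k/(u_k+1)$, so that $s_\ell=s$. These numbers are positive if $s>0$, and lie in the upper half-plane if $s$ does. With $\varphi_k=\arg s_k$,
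\be\label{eq:args}
\arg u_k\le\varphi_k,\qquad \arg(u_k+1)\le\varphi_{k-1},\qquad \varphi_k-\varphi_{k-1}=-\arg(1+1/u_k)\ge0 .
\ee
Moreover,
\be\label{eq:logpot}
\int\log\Big(1+\frac xs\Big)d\mu_\lambda(x)=\sum_{k=1}^\ell e_k,\qquad
e_k:=\log u_k-\log s_k+m_k\log\Big(1+\frac1{u_k}\Big)+\frac{s_k}{u_k}-1 .
\ee
\end{lem}

The second lemma concerns a single row. Let $S\ge0$ be a deterministic $m\times m$ matrix, and let $T=s(s+S)^{-1}$, with eigenvalues $t_j$. For $\xi\in\C^m$ set
\begin{gather*}
Q=s+\xi^*T\xi,\qquad P=s+\xi^*T(1-T)\xi,\qquad q=s+\Tr T,\qquad p=s+\Tr T(1-T),\\
w=\sum_j|t_j(1-t_j)|,\qquad v=|s|+w,\qquad V=\min(|s|,m)+w,\qquad h=V/|q|^2 .
\end{gather*}
We record some elementary bounds. First,
\be\label{eq:elem}
|t_j|,\,|1-t_j|\le\frac\pi\theta,\qquad \im q=v\sin\varphi,\qquad |p|\le v\le\frac{C|q|}\theta,\qquad |P|\le\frac{C|Q|}\theta .
\ee
The first of these follows from $|s+x|\ge(|s|+x)\sin(\theta/2)$ for $x\geq0$. The identity $\im t_j=|t_j(1-t_j)|\sin\varphi$ gives the second, and also the last two when $\varphi\ge\pi/2$. When $\varphi\le\pi/2$, use instead that $|1-t_j|\le1$ and that $s$ and all the $t_j$ lie in the first quadrant.

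Next, let $\Pi$ be the spectral projection of $S$ for $[0,|s|]$, $d$ its rank, and $B=T-\Pi$. The eigenvalues of $B$ have moduli $\min(|t_j|,|1-t_j|)$. In terms of the trace and Hilbert--Schmidt norms,
\be\label{eq:B}
\|B\|_1\le2w,\qquad\|B\|_2^2\le w,\qquad\|T\|_2^2\le2d+2w,\qquad|q-d|\le2v .
\ee
Finally,
\be\label{eq:V}
d\le|q|+2V,\qquad |p\Tr T^2|\le CV|q|/\theta .
\ee
Indeed, if $|s|\le m$, then $V=v\ge|p|$ and $|\Tr T^2|=|q-p|\le C|q|/\theta$. If $|s|>m$, then $d+w\le V$, so $|\Tr T^2|\le2V$.

\begin{lem}\label{lem:row}
Let $\xi$ have independent centred coordinates, with unit variances and fourth moments at most $\kappa$. Set
\[
Z=\frac PQ-\frac pq,\qquad\Theta=\arg Q-\arg q,\qquad \varepsilon=e^{-c|q|/\kappa}\,1_{|q|\le2m},\qquad\eta=\kappa h+\varepsilon,
\]
with $c$ a small absolute constant. Then both $U=\theta Z$ and $U=\Theta$ satisfy
\[
|U|\le C,\qquad|\E U|+\E|U|^2\le C\eta .
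\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:point}]
We use two large absolute constants: $A$ is chosen first, and then $K$ is a large multiple of $A^2$. In Steps 1--4 the constants $C$ depend on neither.

In (i) we may assume that $s\ge s_*$, where $s_*>0$ solves $\zeta(s_*)=\ell-n+KL$. Indeed, for $s<s_*$ the integrals of $s/(s+x)$ against $\mu_X$ and $\mu_\lambda$ lie between $\ell-n$ and their values at $s_*$, so the bound at $s_*$ implies the bound at $s$. For $s\ge s_*$ we have $u_k\ge KL$ by~\eqref{eq:shape}.

Put $\theta_k=\pi-\varphi_k$ and $b=\im\zeta=\im u_k$. In case (ii) we have $\theta_kb\ge\theta_\ell b\ge KL$, and by~\eqref{eq:args}
\be\label{eq:step}
\vartheta_k:=\theta_{k-1}-\theta_k=\frac b{|u_k|^2}\Big(1+O\Big(\frac1b\Big)\Big)\le\frac2b\le\frac{2\theta_k}{KL}.
\ee
In both cases $\theta_k|u_k|\ge KL$ for all $k$.

\medskip\noindent\emph{Step 1: the recursion.}
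Let $\xi_k^*$ be the row of length $m_k$, and $S_k=\sum_{i\le k}\xi_i\xi_i^*$, padded with zeros as needed. The functions
\[
\Lambda_k(z)=\Tr\log(1+S_k/z),\qquad\Phi_k(z)=z+z\Lambda_k'(z)=z-\Tr S_k(z+S_k)^{-1}
\]
do not depend on the padding. Define
\[
\Delta_k=\Phi_k(s_k)-\zeta+k,\qquad\omega_k=\tan\big(\tfrac12\min(\theta_k,7\pi/8)\big),\qquad Y_k=\omega_k\Delta_k .
\]
Then $\Delta_0=0$, $\Delta_\ell=\int\frac s{s+x}d\nu$ and $c\theta_k\le\omega_k\le C\theta_k$. Let $\tau$ be the first $k$ with $|Y_k|>AL$, and $\tau=\infty$ if there is none.

Fix $k$, condition on $\xi_1,\dots,\xi_{k-1}$, and assume $\tau\ge k$. We use the notation of Lemma~\ref{lem:row} with $m=m_k$, $S=S_{k-1}$, $\xi=\xi_k$ and spectral parameter $s_k$, and we often omit the index $k$. The rank-one determinant formula, continued from the positive axis, and its derivative give
\be\label{eq:rankone}
\Lambda_k(s_k)-\Lambda_{k-1}(s_k)=\log Q-\log s_k,\qquad\Phi_k(s_k)-\Phi_{k-1}(s_k)=P/Q-1 .
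\ee
Note that $q=\Phi_{k-1}(s_k)+m$, while $\Phi_{k-1}(s_{k-1})+m=u+1+\Delta_{k-1}$. Replacing $s_k$ by $s_{k-1}=s_k(1+1/u)$ changes $t_j$ by $t_j(1-t_j)/(u+t_j)$. Since $|t_j/u|\le\pi/(KL)$,
\be\label{eq:shift}
u+1+\Delta_{k-1}=q+\frac pu+\rho,\qquad|\rho|\le\frac{Cw}{\theta|u|^2}.
\ee
By~\eqref{eq:elem}, $|p/u+\rho|\le C|q|/(\theta|u|)\le C|q|/K$. Also $|\Delta_{k-1}|\le CAL/\theta\le CA|u|/K$. Hence $\delta:=q-u$ satisfies
\be\label{eq:delta}
|u|/2\le|q|\le2|u|,\qquad|\delta|\le CAL/\theta .
\ee
From~\eqref{eq:rankone}, \eqref{eq:shift} and $p=q-\Tr T^2$ we obtain the identities
\[
\Delta_k-\Delta_{k-1}=Z-\frac{p\delta}{qu}-\rho,\qquad
\frac{\delta}{u}=\frac{\Delta_{k-1}+u^{-1}\Tr T^2-\rho}{u+1}.
\]
Substituting the second into the first and using~\eqref{eq:V}, we arrive at
\be\label{eq:rec}
\Delta_k=(1-\gamma_k)\Delta_{k-1}+Z_k+O(h_k/\theta_k),\qquad\gamma_k:=\frac p{q(u+1)},\qquad|\gamma_k|\le\frac C{KL}.
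\ee
Only the term $Z_k$ on the right depends on $\xi_k$.

Let $\Psi(y)=\exp\sqrt{1+|y|^2}$ for $y\in\C$. Its logarithm is $1$-Lipschitz, and its second derivatives are bounded by $C\Psi$. Write $\E_k$ for the expectation over $\xi_k$. Taylor's formula, Lemma~\ref{lem:row} and~\eqref{eq:rec} give
\be\label{eq:Psi}
\E_k\Psi(Y_k)\le e^{C\eta_k}\,\Psi\Big((1-\gamma_k)\frac{\omega_k}{\omega_{k-1}}Y_{k-1}\Big).
\ee

\medskip\noindent\emph{Step 2: summing the errors.}
All sums run over $k\le\tau\wedge\ell$. Since $|q|\ge KL/(2\pi)$, we have $\varepsilon_k\le(\kappa/n)1_{|u_k|\le4m_k}$. A short row with $|u_k|\le4m_k$ has $|\zeta-k|\le5n$, and there are only $n$ long rows. So these deterministic bounds add up to
\be\label{eq:eps}
\sum\varepsilon_k\le12\kappa .
\ee
By~\eqref{eq:elem}, $V\le Cm/\theta^2$. Therefore
\be\label{eq:short}
h_k\le1\quad\text{for all rows},\qquad h_k\le\frac{Cn}{\theta_k^2|u_k|^2}\quad\text{for short rows}.
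\ee
In case (i), use the second bound for the short rows with $|\zeta-k|>2n$, and the first for the remaining $O(n)$ rows. This gives $\sum h_k\le Cn$.

In case (ii), \eqref{eq:delta} gives $v\sin\theta_k=\im q=b\,(1+O(AL/(b\theta_k)))$. Together with~\eqref{eq:step}, this yields
\be\label{eq:gamma}
|\gamma_k|\le\frac{\vartheta_k}{\sin\theta_k}\Big(1+\frac{CAL}{b\theta_k}\Big),\qquad
h_k\le C\vartheta_k\Big(\frac1{\theta_k}+\frac1{\varphi_k}\Big).
\ee
For short rows we also have $h_k\le Cn\vartheta_k/(b\theta_k^2)$. Treating $\theta_k\le\pi/2$ and $\theta_k>\pi/2$ separately, we see that their total contribution is at most
\[
C\int_{\theta_\ell}^\infty\min\Big(\frac1y,\frac n{by^2}\Big)dy+C\int_0^\pi\min\Big(\frac1y,\frac nb\Big)dy\le C\log\Big(2+\frac n{b\theta_\ell}\Big).
\]
The long rows contribute at most $C\log(\theta_{\ell-n}/\theta_\ell)+C\log(\varphi_\ell/\varphi_{\ell-n})$. By~\eqref{eq:step}, $\theta_{\ell-n}\le\theta_\ell+2n/b$. By~\eqref{eq:args}, $\varphi_k\ge b/|u_k|$ and $\varphi_{k-1}\ge b/|u_k+1|$, so
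\[
\frac1{\varphi_{k-1}}-\frac1{\varphi_k}=\frac{\vartheta_k}{\varphi_k\varphi_{k-1}}\le\frac Cb,\qquad\text{whence}\qquad\frac{\varphi_\ell}{\varphi_{\ell-n}}\le1+\frac{Cn}b .
\]
As $b\theta_\ell\ge KL\ge\kappa$, we conclude that $\sum h_k\le C\log(2+n/\kappa)$. Set $\sigma_k=A^2L^2\vartheta_k/(b\theta_k^2)$. In case (ii) we then have
\be\label{eq:total}
\sum\eta_k\le CL,\qquad\sum\sigma_k\le\frac{2A^2L^2}{b\theta_\ell}\le L .
\ee

\medskip\noindent\emph{Step 3: the stopping time in case (i).}
Here $\omega_k$ is constant and $p=v\ge V$, so $h_k/4\le\gamma_k\le1$. For $|y|\ge2$ we have $\Psi((1-\gamma_k)y)\le e^{-h_k|y|/8}\Psi(y)$. If $|Y_{k-1}|$ exceeds a large multiple of $\kappa$, this gain absorbs the factor $e^{C\kappa h_k}$ in~\eqref{eq:Psi}. Otherwise $\Psi(Y_{k-1})\le e^{C\kappa}$. In either event,
\[
\E_k\Psi(Y_k)\le e^{C\varepsilon_k}\big(\Psi(Y_{k-1})+e^{C\kappa}h_k\big).
\]
By Step 2, $\E\Psi(Y_{\tau\wedge\ell})\le Cne^{C\kappa}\le e^{CL}$. Markov's inequality gives $\Prob(\tau\le\ell)\le e^{(C-A)L}\le e^{-2L}$. This proves (i).

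\medskip\noindent\emph{Step 4: the stopping time in case (ii).}
We claim that
\be\label{eq:mult}
|1-\gamma_k|\frac{\omega_k}{\omega_{k-1}}\le1+\frac{CAL\vartheta_k}{b\theta_k^2}.
\ee
Suppose first that $\varphi_k\le\pi/7$. Each summand of $p$ has argument in $[-\varphi_k,\varphi_k]$, while $q$ and $u+1$ have arguments in $[0,\varphi_k]$. So $|\arg\gamma_k|\le3\pi/7$. As $\gamma_k$ is small, $|1-\gamma_k|\le1$, and~\eqref{eq:mult} follows from $\omega_k\le\omega_{k-1}$. If $\varphi_k>\pi/7$, then $\theta_{k-1}\le7\pi/8$ and
\[
\log\frac{\omega_{k-1}}{\omega_k}=\int_{\theta_k}^{\theta_{k-1}}\frac{dy}{\sin y}\ge\frac{\vartheta_k}{\sin\theta_k}\Big(1-\frac C{b\theta_k}\Big).
\]
This cancels the main term of $|\gamma_k|$ in~\eqref{eq:gamma}, and~\eqref{eq:mult} follows again.

Since $|Y_{k-1}|\le AL$, we get $\E_k\Psi(Y_k)\le e^{C(\eta_k+\sigma_k)}\Psi(Y_{k-1})$. The exponent is predictable and has sum at most $CL$, by~\eqref{eq:total}. Hence $\E\Psi(Y_{\tau\wedge\ell})\le e^{CL}$, and again $\Prob(\tau\le\ell)\le e^{-2L}$.

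\medskip\noindent\emph{Step 5: the argument of the determinant.}
We stay in case (ii), with $k\le\tau$. The power series of the logarithm gives
\[
\log(1+t_j/u)=t_j\log(1+1/u)+O\big(|t_j(1-t_j)|/|u|^2\big).
\]
Therefore
\[
\Lambda_{k-1}(s_{k-1})-\Lambda_{k-1}(s_k)=\sum_{j=1}^m\Big[\log\Big(1+\frac{t_j}u\Big)-\log\Big(1+\frac1u\Big)\Big]=(\Tr T-m)\log\Big(1+\frac1u\Big)+O(h).
\]
Combining this with~\eqref{eq:rankone} and the definition of $e_k$, we find
\begin{multline*}
\Lambda_k(s_k)-\Lambda_{k-1}(s_{k-1})-e_k=(\log Q-\log q)+\Big[\log\Big(1+\frac\delta u\Big)-\frac\delta u\Big]\\
+\Big[\frac1u-\log\Big(1+\frac1u\Big)\Big]\Tr T+O(h).
\end{multline*}
The first square bracket is $O(|\delta/u|^2)=O(\sigma_k)$. The second is $O(|u|^{-2})$, and its imaginary part is $O(b|u|^{-3})$. Moreover $\Tr T=d+O(w)$, where $d$ is real and $d\le|q|+2V$. So the imaginary part of the right-hand side is $\Theta_k+O(\sigma_k+\vartheta_k+h_k)$. On the event $\tau=\infty$ we sum over $k$ and use~\eqref{eq:logpot} and~\eqref{eq:total}:
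\[
\int\arg(s+x)\,d\nu(x)=\sum_{k=1}^\ell\Theta_k+O(L).
\]
Lemma~\ref{lem:row} gives $\E_ke^{\pm\Theta_k}\le e^{C\eta_k}$, so $\E\exp(\pm\sum_{k\le\tau\wedge\ell}\Theta_k)\le e^{CL}$. Thus the stopped sum is $O(L)$ with probability at least $1-2e^{-2L}$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:row}]
The bound $|U|\le C$ follows from~\eqref{eq:elem}. For a matrix $M$ write $[M]=\xi^*M\xi-\Tr M$. With $\chi_i=\E\xi_i^2$, expansion gives
\be\label{eq:cov}
\E\big([M][M']\big)=\sum_i(\E|\xi_i|^4-1)M_{ii}M'_{ii}+\sum_{i\ne j}M_{ij}\big(M'_{ji}+M'_{ij}\bar\chi_i\chi_j\big).
\ee
In particular $\E|[M]|^2\le2\kappa\|M\|_2^2$, and $\E|a^*\xi|^4\le3\kappa\|a\|^4$ for $a\in\C^m$.

It is enough to find a nonzero random variable $\tilde q$, with argument in $[0,\pi)$, such that
\[
\Gamma=Q/\tilde q-1,\qquad Z_0=P/\tilde q-p/q,\qquad\Theta_0=\arg\tilde q-\arg q
\]
satisfy
\be\label{eq:goal}
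|\E U|+\E|U|^2\le C\eta\qquad\text{for }U=\Gamma,\ \theta Z_0,\ \Theta_0 .
\ee
Indeed, $Z=Z_0-(P/Q)\Gamma=Z_0-(p/q)\Gamma-Z\Gamma$. The first expression and~\eqref{eq:elem} bound $\E|Z|^2$. The second, with the Cauchy--Schwarz inequality, then bounds $\E Z$. For $\Theta$ we use $|\Theta-\Theta_0|\le C|\Gamma|$ and $|\Theta-\Theta_0-\im\Gamma|\le C|\Gamma|^2$. These hold by Taylor's formula if $|\Gamma|\le1/2$, and because $|\Theta-\Theta_0|\le\pi$ otherwise.

If $v\ge|q|/100$, take $\tilde q=q$. Then $d\le\min(m,102v)\le102V$, so $\|T\|_2^2\le CV$. Also $\|T(1-T)\|_2^2\le\pi^2w/\theta^2$. Thus $\Gamma=[T]/q$, $Z_0=[T(1-T)]/q$ and $\Theta_0=0$ satisfy~\eqref{eq:goal}.

Suppose from now on that $v<|q|/100$. Then $0.98\le d/|q|\le1.02$, so $|q|\le2m$ and $V=v$. The number $q_0=q-d$ satisfies $|q_0|\le2v\le d/49$. Set
\[
R=\xi^*\Pi\xi,\qquad\tilde q=\max(R,d/16)+q_0,\qquad\psi(R)=1/\tilde q .
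\]
The function $\psi$ is bounded by $C/d$ and has Lipschitz constant at most $C/d^2$. On $(d/16,\infty)$ we have $|\psi''|\le C/d^3$. We shall prove that, for every normal matrix $M$,
\be\label{eq:three}
\Prob(R<d/16)\le C\varepsilon,\qquad|\E\psi(R)-\psi(d)|\le\frac{C\kappa}{d^2},\qquad\big|\E\big([M]\psi(R)\big)\big|\le\frac{C\kappa\|M\|_1}{d^2}.
\ee
Assume this for the moment. We have
\[
\Gamma=[B]\psi(R)-(d/16-R)_+\psi(R),\qquad Z_0=[T(1-T)]\psi(R)+p\,(\psi(R)-\psi(d)).
\]
So~\eqref{eq:goal} for $\Gamma$ and $\theta Z_0$ follows from~\eqref{eq:B}, \eqref{eq:three}, the variance bound above and $\E(R-d)^2\le2\kappa d$. As a function of $R$, $\arg\tilde q$ has Lipschitz constant at most $Cv/d^2$, and second derivative $O(v/d^3)$ on $(d/16,\infty)$, because $|\im q_0|\le2v$. Its first-order Taylor remainder at $d$ is therefore $O(v(R-d)^2/d^3)$ for all $R\ge0$. This gives $|\E\Theta_0|+\E\Theta_0^2\le C\kappa v/d^2$, as required.

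For the first bound in~\eqref{eq:three} we follow the use of Talagrand's inequality by Tao and Vu~\cite{TV}. That inequality says that a convex $1$-Lipschitz function of independent complex variables bounded by $\beta$ deviates from its median by more than $y$ with probability at most $Ce^{-cy^2/\beta^2}$~\cite[Theorem 2.1.13]{Tao}. Let $I=\{i\colon|\xi_i|^2\le16\kappa\}$. Then
\[
\Prob(i\notin I)\le\tfrac1{256},\qquad\E[|\xi_i|^2;i\notin I]\le\tfrac1{16},\qquad|\E[\xi_i;i\in I]|\le\tfrac1{64},
\]
so $\Var(\xi_i\mid i\in I)\ge1/2$. Also $\E\exp(\sum_{i\notin I}\Pi_{ii})\le e^{d/128}$, so $\sum_{i\in I}\Pi_{ii}\ge d/2$ with probability at least $1-e^{-d/4}$. Condition on such a set $I$ and on the coordinates outside it. The conditional mean of $R=\|\Pi\xi\|^2$ is at least $d/4$. By Talagrand's inequality, the conditional median of $\|\Pi\xi\|$ is at least $\sqrt d/2-C\sqrt\kappa$. When $d/\kappa$ is large, a second application gives $\Prob(\|\Pi\xi\|<\sqrt d/4)\le Ce^{-cd/\kappa}$. When $d/\kappa$ is bounded, this estimate is trivial.

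For the other two bounds, let $f=\sqrt{R+d}-\sqrt{2d}$. Then $f^2$ is comparable to $(R-d)^2/(R+d)$, and $\E f^2\le2\kappa$. Considering $|R-d|\le d/2$ and $|R-d|>d/2$ separately, we get
\be\label{eq:taylor}
\psi(R)=\psi(d)+\psi'(d)(R-d)+O(f^2/d^2).
\ee
The second bound in~\eqref{eq:three} follows. By the spectral theorem, it suffices to prove the third for $M=aa^*$ with $\|a\|=1$. Formula~\eqref{eq:cov} gives $|\E([aa^*][\Pi])|\le C\kappa$: once the diagonal terms are added, each of the two off-diagonal sums is a value of the quadratic form of $\Pi$ on the unit ball. In view of~\eqref{eq:taylor}, it remains to show that $l=a^*\xi$ satisfies
\be\label{eq:lf}
\E|lf|^2\le C\kappa .
\ee

Let $l_i,f_i$ be the values of $l,f$ when $\xi_i$ is replaced by $0$, and let $z_i=\sum_{j\ne i}\Pi_{ij}\xi_j$. Then
\[
lf-l_if_i=\bar a_i\xi_if+l_i(f-f_i),\qquad|f-f_i|\le\min\Big(|\xi_i|,\ \frac{\Pi_{ii}|\xi_i|^2+2|\xi_iz_i|}{\sqrt d}\Big),
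\]
where $a_i$ now denotes a coordinate of $a$. The variables $l_i,f_i,z_i$ are independent of $\xi_i$. Hence $\E|\xi_if|^2\le2\E f_i^2+2\kappa\le C\kappa$. Moreover $\E|l_iz_i|^2\le(\E|l_i|^4\,\E|z_i|^4)^{1/2}\le3\kappa\Pi_{ii}$, so $\E|l_i(f-f_i)|^2\le C\kappa\Pi_{ii}/d$. The Efron--Stein inequality yields
\[
\Var(lf)\le\sum_i\E|lf-l_if_i|^2\le C\kappa\sum_i\Big(|a_i|^2+\frac{\Pi_{ii}}d\Big)\le C\kappa .
\]
Since $|\E lf|^2\le\E f^2\le2\kappa$, this proves~\eqref{eq:lf}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:law} and Lemma~\ref{lem:path}]
We start from Girko's equations for the variance profile $\lambda$. By~\cite[Theorem 2.4]{HLN}, the system
\[
\frac1{G_k}=s\Big(1+\sum_{j\le m_k}\tilde G_j\Big)\quad(k\le\ell),\qquad
\frac1{\tilde G_j}=s\Big(1+\sum_{k\colon m_k\ge j}G_k\Big)\quad(j\le\lambda_1)
\]
has a solution in which each $G_k(s)$ and each $\tilde G_j(s)$ is the integral of $1/(s+x)$ against a probability measure on $[0,\infty)$. Let $\mu_\lambda$ be the sum of the measures representing $G_1,\dots,G_\ell$. With $m_0=0$, set
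\[
s_k=s\Big(1+\sum_{i>k}G_i\Big),\qquad\Sigma_k=1+\sum_{j\le m_k}\tilde G_j .
\]
Then $s_0=\zeta$, $s_\ell=s$, $\Sigma_0=1$, and the system gives
\[
s_{k-1}-s_k=1/\Sigma_k,\qquad\Sigma_k-\Sigma_{k-1}=(m_k-m_{k-1})/s_{k-1}.
\]
By induction, $\Sigma_ks_{k-1}=u_k+1$ and $\Sigma_ks_k=u_k$. So these $s_k$ are the ones in Lemma~\ref{lem:path}, and~\eqref{eq:zeta} holds. For $s>0$ all these quantities are positive. For $\varphi>0$ we have $\im u_k=\im\zeta>0$, $\arg s_k\in(0,\varphi]$ and $\arg\Sigma_k\in[-\varphi,0]$, which gives~\eqref{eq:args}.

The rational function of $\zeta$ in~\eqref{eq:zeta} is asymptotic to $\zeta$ at infinity, hence invertible there. This proves uniqueness. It also shows that $\zeta(s)$ extends analytically, with real values, to large negative $s$, so the support is compact. An atom at $x>0$ would force $\zeta\to\infty$ as $s\to-x$ vertically, which~\eqref{eq:zeta} excludes. As $s\searrow0$, $\zeta$ tends to $\mu_\lambda(\{0\})$, which must therefore be one of $0,-a_1,\dots,-a_\ell$. Since $\zeta$ and the $u_k$ are positive, it is the largest of them, namely $\ell-n$. Thus $F_\lambda$ is a probability distribution without atoms.

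For $N\lambda$, the factors coming from the $k$-th block of rows telescope to $(\zeta+Na_k)/(\zeta+Na_k+N)$. Hence $\zeta_{N\lambda}(Ns)=N\zeta_\lambda(s)$, that is, $F_{N\lambda}=F_\lambda$. For $\st_r$ all the $a_k$ vanish. With $z=1/s$ and $y=1/\zeta$, we have $z=y(1+y)^r$ and
\[
(1+y)^r=\frac\zeta s=1+\sum_{k\ge0}(-1)^kz^{k+1}\int x^kd\mu_\lambda .
\]
Lagrange inversion gives $\int x^kd\mu_\lambda=\frac r{k+1}\binom{(r+1)k}k$. By~\eqref{eq:moments}, $d\mu_\lambda=r\,dF_{\langle r\rangle}$.

Identity~\eqref{eq:logpot} is a form of the deterministic equivalent of the log-determinant in~\cite{HLN}, and can be checked directly. Since $s_k/u_k=s_{k-1}-s_k$ and $\log s_k=\log s+\sum_{i>k}\log(1+1/u_i)$,
\[
\sum_ke_k=\sum_k\Big[\log u_k+(a_k+1)\log\Big(1+\frac1{u_k}\Big)\Big]-\ell\log s+\zeta-s-\ell .
\]
The $k$-th bracket has differential $\zeta\,d\zeta/(u_k(u_k+1))$, and $ds/s=d\zeta/\zeta+\sum_kd\zeta/(u_k(u_k+1))$. So both sides of~\eqref{eq:logpot} have differential $(\zeta-s-\ell)\,ds/s$. Both tend to $0$ as $s\to+\infty$.
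\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stair}]
Let $s\to-x$ in the upper half-plane, and let $\zeta$ be a limit point of $\zeta(s)$. By~\eqref{eq:zeta} and~\eqref{eq:args}, it is finite, differs from $0$ and $-1$, and satisfies
\[
x=\frac{|\zeta|^{r+1}}{|\zeta+1|^r},\qquad(r+1)\arg\zeta-r\arg(\zeta+1)=\pi .
\]
If $\zeta$ were real, the second relation would give $\zeta<-1$, and the first $x\ge(r+1)^{r+1}/r^r$. So $\im\zeta>0$. With $\alpha=\arg\zeta-\arg(\zeta+1)$, we get $\arg\zeta=\pi-r\alpha$ and $\arg(\zeta+1)=\pi-(r+1)\alpha$. The sine rule gives $|\zeta|=\sin((r+1)\alpha)/\sin\alpha$ and $|\zeta+1|=\sin(r\alpha)/\sin\alpha$. The imaginary part of~\eqref{eq:logpot} becomes $\pi rF_{\langle r\rangle}(x)=r\arg(\zeta+1)+\im\zeta$. This proves~\eqref{eq:param}.

Put $\beta=(r+1)\alpha$ and $\beta'=r\alpha$. Then
\[
\log\frac xr=\log\frac{\sin\beta}{r\sin\alpha}+r\int_{\beta'}^\beta\cot y\,dy=\log\frac{\sin\beta'}{r\sin\alpha}+(r+1)\int_{\beta'}^\beta\cot y\,dy .
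\]
Since $\cot y$ is decreasing and at most $1/y$, it follows that $g(\beta)-C/r\le\log(x/r)\le g(\beta')+C/r$. The function $y\mapsto F_{\rm DH}(e^y)$ is Lipschitz, and so is $\beta\mapsto F_{\rm DH}(e^{g(\beta)})$ by~\eqref{eq:DH}. Hence $F_{\rm DH}(x/r)=F_{\rm DH}(e^{g(\beta)})+O(1/r)$. Comparing~\eqref{eq:DH} with~\eqref{eq:param}, this equals $F_{\langle r\rangle}(x)+O(1/r)$. For $x\ge(r+1)^{r+1}/r^r>er$, both $F_{\langle r\rangle}(x)$ and $F_{\rm DH}(x/r)$ equal $1$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:rates} and~\ref{cor:small}]
In the three cases of Corollary~\ref{cor:rates}, $\kappa$ is respectively $O(1)$, $O(n_N^{2-p/2})$ and, by dominated convergence, $o(n_N)$. Here the constants may depend on the law and on the sequence. Apply Theorem~\ref{thm:main} with $t=2\log N$, and the Borel--Cantelli lemma.

The rate in Corollary~\ref{cor:small}(ii) now follows from Proposition~\ref{prop:stair}. Let $F=F_{\st_r}$ in (i), and $F=F_{\rm DH}$ in (ii). Since $F$ is continuous and $F_X(x_k-)\le k/n\le F_X(x_k)$, we have almost surely
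\[
F(x_k)=\frac kn+O\Big(\frac{\log n}n\Big)\sim\frac kn .
\]
Letting $\alpha\nearrow\pi/(r+1)$ in~\eqref{eq:param} and $\beta\nearrow\pi$ in~\eqref{eq:DH}, we find
\[
F_{\langle r\rangle}(x)\sim\frac{r+1}{\pi r}\sin\Big(\frac\pi{r+1}\Big)x^{1/(r+1)},\qquad F_{\rm DH}(x)\sim\frac1{|\log x|},\qquad x\searrow0 .
\]
Solving for $x_k$ gives both statements.
\end{proof}

\section{Outlook}

Three questions are left open.
\begin{enumerate}
\item Decide whether $n\|F_X-F_\lambda\|_\infty/\log n$ converges for triangular matrices with four moments, and find the limit.
\item Decide whether $\kappa\log(2+n/\kappa)$ can be replaced by $\kappa+\log n$ in Theorem~\ref{thm:main}. By Remarks 1 and 2, both terms would be needed.
\item Find an analogue of Theorem~\ref{thm:main} for skew diagrams. Their rows are not nested, and the recursion~\eqref{eq:rec} no longer closes.
\end{enumerate}

\end{document}
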